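# Averaging Past Payoffs Is Minimax Optimal among Efficient Algorithms for the Online Saddle Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for the online saddle point problem pay for the error of a convex-concave predictor, typically a past payoff function or a weighted average of several. Linear predictors with negative weights can be far more accurate, but they need not be convex-concave. We ask whether an efficient algorithm can profit from them, and show that in the worst case it cannot. Suppose the players are promised any collection of approximate linear relations among the payoff functions. With unlimited computation, the minimax duality gap in each round is exactly twice the error of the best linear predictor. With polynomially many oracle queries, it is exactly twice the error of the best weighted average. If injective one-way functions exist, the latter lower bound also holds when every payoff is revealed as a program. For payoffs oscillating at $d\ge3$ badly approximable frequencies, the cumulative gaps in the two models are $O(1)$ and $\Theta(T^{1-2/d})$. For a general closed set of frequencies, a sublinear gap is efficiently attainable if and only if the set is weak Dirichlet.

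**Keywords:** Online Saddle Point Problem · Duality Gap · Predictors · Computational Lower Bounds.

## 1 Introduction

In the Online Saddle Point (OSP) problem [6], two players face a game that changes over $T$ rounds. In round $t$ they agree on a pair $(x_t,y_t)\in X\times Y$, and only then learn the convex-concave payoff $f_t$. Player 1 minimizes and Player 2 maximizes. Performance is measured by the duality gap [20]:

$$
\text{D-Gap}_T:=\sum_{t=1}^T \mathrm{gap}_t,\qquad \mathrm{gap}_t:=\max_{y\in Y}f_t(x_t,y)-\min_{x\in X}f_t(x,y_t).
$$

Meng and Liu [15] bound this quantity by the cumulative error of the best of several convex-concave predictors. They instantiate their method with lagged payoffs $f_{t-j}$, which it combines by weighted averaging. This gives a nearly constant gap in periodic environments.

Now suppose that the environment superposes three oscillations with incommensurate periods, up to a perturbation of size $1/T$. No short lag is accurate, yet a linear recurrence of order seven predicts $f_t$ within $O(1/T)$. The recurrence has negative coefficients, so its prediction need not be convex-concave. Can some other efficient algorithm use it? More generally, *can efficient players extract anything from past payoffs beyond their weighted averages?*

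**Table 1.** Minimax duality gaps. Here $e_t$ and $e_t^+$ are the worst-case errors of the best linear predictor and the best weighted average. The first row concerns round $t$, and the others are cumulative. The frequencies in rows 2–4 are badly approximable. In rows 5–6 the spectrum is a proper closed subset of the circle, and the perturbation is polynomially small.

| Environment | Unlimited computation | Efficient algorithms |
|---|---|---|
| Any temporal law | $2e_t$ | $2e_t^+$ |
| One frequency | $O(1)$ | $\Theta(1)$ |
| Two frequencies | $O(1)$ | $\Theta(\log T)$ |
| $d\ge 3$ frequencies | $O(1)$ | $\Theta(T^{1-2/d})$ |
| Weak Dirichlet spectrum | $O(1)$ | $o(T)$ |
| Any other spectrum | $O(1)$ | $\Theta(T)$ |

**Contributions.** We answer the question for every system of approximate linear relations among the payoffs, which we call a temporal law. Solving the best weighted average of past games is minimax optimal among efficient algorithms, including the constant factor and in all rounds simultaneously. The lower bound is unconditional for oracle access. It extends to explicit programs under a standard cryptographic assumption. We also determine the exact value for unlimited computation, and evaluate both values for oscillating environments (Table 1). The lower bounds $\Omega(T^{1-2/d})$ and $\Omega(T)$ hold already for Lipschitz games on Euclidean sets of constant diameter.

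**Related Work.** Campolongo and Orabona [5] analyzed implicit updates under temporal variability for one player. Zhang et al. [20] studied the duality gap in time-varying matrix games. The closest results are the prediction-error bounds of [15] and their extension to arbitrary comparator sequences [14]. Both take convex-concave predictors as input, and leave aside which predictors can be computed from the past.

Extrapolation is standard in time-varying minimization. Bastianello et al. [3] extrapolate smooth strongly convex costs, assuming that the prediction stays in that class. Kamijima et al. [13] obtain high-order tracking when the solution path is smooth. A computational barrier for a different online problem, tracking a small set of experts, appears in [1].

Our hard instances hide random directions inside regions where the function is flat. This device goes back to oracle lower bounds [17] and is used for approximately convex minimization [18, 19]; see [4] for algorithms. The latter works concern one function with a corrupted oracle. Here all oracles are exact, and one sequence must be hard in every round while obeying a prescribed law. Combining one-way functions with list decoding follows an idea of Goldreich and Levin [10]. The duality in Lemma 1 is standard in optimal recovery [16], and weak Dirichlet sets are classical in harmonic analysis; see [12].

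## 2 Preliminaries

Write $(u)_+:=\max(u,0)$, let $\mathbf 1_s$ be the $s$-th standard basis vector, and let $\mathbb T:=\mathbb R/2\pi\mathbb Z$. The distance between two payoffs is $\rho(f,h):=\max_{X\times Y}|f-h|$. An $\varepsilon$-saddle point of $h$ is a pair whose duality gap for $h$ is at most $\varepsilon$.

If $w$ is uniform on the unit sphere of $\mathbb R^m$ and $\|v\|_2\le1$, then [2, Lemma 2.2]

$$
\Pr\big[|\langle w,v\rangle|\ge\tau\big]\le 2\exp(-m\tau^2/2). \tag{1}
$$

## 3 Main Results

We first describe the model and the two prediction errors. The lower bounds come next, followed by matching algorithms and the applications to oscillating environments. All proofs are in the Technical Appendix.

### 3.1 Assumptions

**Assumption 1.** *The sets $X$ and $Y$ are compact convex subsets of normed spaces of total dimension $n$, with diameters at most $4$. Each $f_t$ is convex-concave, bounded by $4$ in absolute value, and $4$-Lipschitz in each variable.*

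The constant $4$ only accommodates our constructions without rescaling.

A *temporal law with tolerance $\delta>0$* is a closed convex set $\mathcal A=-\mathcal A\subset\mathbb R^T$, $T\ge2$, that is invariant under adding constant sequences and satisfies

$$
[-\delta,\delta]^T\subset\mathcal A\subset\{a:\ \max\nolimits_t a_t-\min\nolimits_t a_t\le 1\}.
$$

**Assumption 2.** *The payoffs obey a known temporal law $\mathcal A$, meaning that $(f_1(x,y),\dots,f_T(x,y))\in\mathcal A$ for all $(x,y)\in X\times Y$.*

A closed symmetric convex set is an intersection of slabs. A law is therefore a list of promises of the form $\|\sum_t c_tf_t\|_\infty\le\nu$, where $\sum_tc_t=0$. Slow drift, approximate periodicity and approximate linear recurrences are examples.

In round $t$, a *query* names an earlier round $j<t$ and a feasible pair. It returns the value and both partial subdifferentials of $f_j$ there. A *$Q$-query algorithm* is a randomized algorithm that makes at most $Q$ queries on every input. We call it *efficient* if $Q$ is polynomial in $n$ and $T$. An *unrestricted algorithm* sees $f_1,\dots,f_{t-1}$ in full. Minimax values refer to the worst case over feasible sets and payoffs.

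### 3.2 Discussion on Prediction Errors

A *filter* for round $t\ge2$ is a vector $\lambda\in\mathbb R^{t-1}$ with $\sum_j\lambda_j=1$. Define

$$
\mathrm{err}_t(\lambda):=\max_{a\in\mathcal A}\Big(a_t-\sum_{j=1}^{t-1}\lambda_ja_{t-j}\Big),\qquad
e_t:=\min_{\lambda}\mathrm{err}_t(\lambda),\qquad e_t^+:=\min_{\lambda\ge0}\mathrm{err}_t(\lambda).
$$

The minima exist because $\mathrm{err}_t(\lambda)\ge\delta\|\lambda\|_1$. Under Assumption 2, the predictor $h_t=\sum_j\lambda_jf_{t-j}$ satisfies $\rho(f_t,h_t)\le\mathrm{err}_t(\lambda)$.

**Lemma 1.** *For each $s\in\{2,\dots,T\}$ there are $a^s,b^s\in\mathcal A\cap[-1,1]^T$ such that*

$$
a^s_s=e_s^+,\quad a^s_t\le0\ \ (t<s),\qquad\qquad b^s_s=e_s,\quad b^s_t=0\ \ (t<s).
$$

Thus $e_s$ measures how far a sequence can rise after being zero, and $e_s^+$ how far it can rise after being nonpositive.

**Example 1.** Let $E=-E\subset\mathbb T$ be closed and nonempty, and let $0<\delta\le1/4$. The *spectral law* $\mathcal A(E,\delta)$ consists of the sequences

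$$
a_t=c+\mathrm{Re}\int_E \mathrm e^{\mathrm it\omega}\,d\mu(\omega)+\zeta_t,
$$

where $c\in\mathbb R$, $|\zeta_t|\le\delta$, and $\mu$ is a complex measure of total variation at most $1/4$. Put $\hat\lambda(\omega):=\sum_j\lambda_j\mathrm e^{-\mathrm ij\omega}$. Maximizing over $\mu$ and $\zeta$ separately gives

$$
\mathrm{err}_t(\lambda)=\tfrac14\max_{\omega\in E}|1-\hat\lambda(\omega)|+\delta\,(1+\|\lambda\|_1). \tag{2}
$$

### 3.3 Duality Gap Lower Bounds

**Theorem 1 (Lower Bound for Oracle Access).** *Let $\mathcal A$ be a law with tolerance $\delta$, let $\varepsilon\in(0,1)$, and let $Q\ge1$. There are feasible sets of dimension*

$$
n=O\big(T^4(\varepsilon\delta)^{-2}\log(TQ/\varepsilon)\big)
$$

*and a distribution over payoff sequences satisfying Assumptions 1 and 2, such that every $Q$-query algorithm has*

$$
\mathbb E[\mathrm{gap}_t]\ \ge\ 2e_t^+-\varepsilon\qquad\text{for all }t=2,\dots,T. \tag{3}
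$$

The sequence is drawn before play begins. If $1/\delta$ and $1/\varepsilon$ are polynomial in $T$, we may take $Q=2^T$ and still have $n$ polynomial in $T$. So the bound applies to every efficient algorithm once $T$ is large.

The construction assigns a secret direction to each round $s$, and $a^s_t$ governs the reward for knowing it. While that reward is nonpositive, it can be placed behind a small threshold without violating convexity or concavity. Queries then fail to detect it. In round $s$ the reward turns positive and the threshold is removed, but the players have already moved.

One could object that the OSP problem reveals the whole payoff function, and that its description might expose the secrets. The next theorem addresses this. An *injective one-way function* is an injective polynomial-time map on bit strings that polynomial-size circuits invert, on a uniformly random input, only with negligible probability.

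**Theorem 2 (Lower Bound for Explicit Payoffs).** *Assume that an injective one-way function exists. For each $T$, fix a law and an $\varepsilon\in(0,1)$, with $1/\delta$ and $1/\varepsilon$ polynomial in $T$. There are distributions over instances of polynomial dimension, satisfying Assumptions 1 and 2, with the following properties.*

1. *After round $t$, the players receive a polynomial-size program that evaluates $f_t$ exactly at rational points in polynomial time.*
2. *Every randomized polynomial-time algorithm satisfies (3) for all sufficiently large $T$.*

### 3.4 Lag Averaging

The matching method solves one averaged game per round.

> **Algorithm 1: Lag Averaging**
>
> **Require:** a law $\mathcal A$ and an accuracy $\varepsilon>0$.
>
> 1. Output any feasible pair in round $1$.
> 2. **for** $t=2,\dots,T$ **do**
> 3. &emsp;Choose a filter $\lambda\ge0$ with $\mathrm{err}_t(\lambda)=e_t^+$.
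> 4. &emsp;Output an $\varepsilon$-saddle point of $h_t=\sum_j\lambda_jf_{t-j}$.

**Theorem 3 (Performance of Algorithm 1).** *Under Assumptions 1 and 2, Algorithm 1 can be run with $\mathrm{poly}(n,T,1/\varepsilon)$ queries, and $\mathrm{gap}_t\le2e_t^++\varepsilon$ for all $t\ge2$.*

Theorems 1 and 3 identify the efficient minimax value as $2e_t^+$. Without a computational restriction, negative weights become fully usable.

**Theorem 4 (Unrestricted Algorithms).** *Under Assumptions 1 and 2, some unrestricted algorithm has $\mathrm{gap}_t\le2e_t$ for all $t\ge2$. Conversely, for every law and every $\varepsilon>0$, there is a distribution over sequences satisfying both assumptions on which every algorithm has $\mathbb E[\mathrm{gap}_t]\ge2e_t-\varepsilon$ for all $t\ge2$.*

### 3.5 Quasi-Periodic Environments

A vector $\vartheta\in\mathbb R^d$ is *badly approximable* if, for some $c_0\in(0,1)$,

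$$
\max_{l}\ \mathrm{dist}(j\vartheta_l,\mathbb Z)\ \ge\ c_0\,j^{-1/d}\qquad\text{for all integers } j\ge1. \tag{4}
$$

A standard example is $\vartheta_l=2^{l/(d+1)}$; see [7, Chapter V].

**Theorem 5 (Finitely Many Frequencies).** *Let $\vartheta$ satisfy (4), let $E=\{\pm2\pi\vartheta_1,\dots,\pm2\pi\vartheta_d\}$, and consider the law $\mathcal A(E,1/T)$. With constants depending on $d$ and $c_0$:*

1. *An unrestricted algorithm achieves $\text{D-Gap}_T=O(1)$.*
2. *The minimax expected $\text{D-Gap}_T$ of efficient algorithms is $\Theta\big(\sum_{t\le T}t^{-2/d}\big)$. For $d\ge3$, the lower bound holds even with Euclidean norms.*
3. *An efficient algorithm that knows $d$ but not $\vartheta$ attains this rate up to an additive $O(\log^2T)$.*

Averaging improves polynomially on single lags here. Take $f_t(x,y)=\frac14\mathrm{Re}\sum_lx_l\mathrm e^{2\pi\mathrm it\vartheta_l}$ on the unit $\ell_1$-ball of $\mathbb C^d$. Then $\rho(f_t,f_{t-j})\ge c_0t^{-1/d}$ for every $1\le j<t$. With lagged payoffs as predictors, the prediction-error terms in [14, 15] are therefore $\Omega(T^{1-1/d})$.

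### 3.6 Environments with a General Spectrum

A closed set $E\subset\mathbb T$ is *weak Dirichlet* if every probability measure $\mu$ on $E$ satisfies

$$
\inf_{j\ge1}\int|1-\mathrm e^{\mathrm ij\omega}|\,d\mu(\omega)=0.
$$

Countable closed sets have this property, by Dirichlet's approximation theorem. Sets of positive Lebesgue measure do not, by the Riemann–Lebesgue lemma.

**Theorem 6 (Spectral Dichotomy).** *Fix $E$ as in Example 1 and $b\ge1$, and consider the law $\mathcal A(E,T^{-b})$.*

1. *If $E$ is weak Dirichlet, an efficient algorithm achieves $\text{D-Gap}_T=o(T)$.*
2. *Otherwise, every efficient algorithm has worst-case expected $\text{D-Gap}_T=\Omega(T)$, even with Euclidean norms.*
3. *If $E\ne\mathbb T$ and $b$ is large enough in terms of $E$, an unrestricted algorithm achieves $\text{D-Gap}_T=O(1)$.*

In particular, a fixed band $E=[-\omega_0,\omega_0]$ with $0<\omega_0<\pi$, however narrow, separates a constant gap from a linear one.

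## 4 Conclusion

Under any temporal law, the best guarantee available to efficient players comes from a weighted average of past games. Restricting to such predictors costs nothing in the minimax sense, although unrestricted players may do much better.

The lower bounds use nonsmooth payoffs, high dimension and a positive tolerance. The tolerance is necessary, because an exact recurrence reproduces $f_t$ itself. The exact constant in Theorem 1 and the logarithmic lower bound for two frequencies are proved in a non-Euclidean norm. We have not determined the minimax value for a general law in Euclidean geometry.

# Technical Appendix

## A Proof of Lemma 1

Filter weights sum to one, so the maximum defining $\mathrm{err}_s$ may be restricted to the compact convex set $\{a\in\mathcal A:a_1=0\}$. The expression $a_s-\sum_j\lambda_ja_{s-j}$ is affine in each argument. By the minimax theorem, we may minimize over $\lambda$ first.

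Over nonnegative filters, the infimum is $a_s-\max_{t<s}a_t$. Take a maximizer of this expression and subtract the constant $\max_{t<s}a_t$ to obtain $a^s$.

Over all filters, the infimum is $-\infty$ unless $a_1=\dots=a_{s-1}=0$, in which case it is $a_s$. A maximizer is $b^s$.

Both sequences have a zero entry and oscillation at most one, so they lie in $[-1,1]^T$. ∎

## B Proof of Theorem 1

Set

$$
\eta=\frac1{\lceil5/\varepsilon\rceil},\qquad \tau=\frac1{\lceil 9T/(\eta\delta)\rceil},\qquad m=\Big\lceil\frac{2}{\tau^2}\ln\frac{4T(Q+1)}{\eta}\Big\rceil .
$$

The indices $k$ and $s$ range over $\{2,\dots,T\}$. Player 1 chooses $x=(\alpha,(x^{ks}))$ and Player 2 chooses $y=(\beta,(y^{sk}))$. Here $\alpha$ and $\beta$ are probability vectors, and the blocks $x^{ks},y^{sk}\in\mathbb R^m$ satisfy

$$
\|x^{ks}\|_2\le\alpha_k,\qquad \|y^{sk}\|_2\le\beta_s .
$$

We use the norm $\|x\|=\sum_k(|\alpha_k|+\max_s\|x^{ks}\|_2)$, and likewise for $y$. Both sets are compact and convex with diameter at most $4$, and $n=O(T^2m)$.

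Draw independent uniform unit vectors $w_s\in\mathbb R^m$, called *keys*. Define the *gates*

$$
\gamma^s_t(v):=\begin{cases}(\langle w_s,v\rangle-\tau)_+,&t<s,\\ (\langle w_s,v\rangle)_+,&t\ge s.\end{cases} \tag{5}
$$

Take $a^s$ from Lemma 1. Let $c^{ks}=a^s$ if $s\le k$, and $c^{ks}=-a^k$ if $k<s$. Within the summand indexed by $(k,s)$, abbreviate

$$
p=\gamma_t^s(x^{ks}),\quad \bar p=\alpha_k-p,\qquad q=\gamma^k_t(y^{sk}),\quad\bar q=\beta_s-q .
$$

These four numbers are nonnegative. The payoff is $f_t=g_t/(1+\eta)$, where

$$
g_t(x,y)=\sum_{k,s}\Big[\bar p\,q\,a^s_t-p\,\bar q\,a^k_t+\bar p\,\bar q\,c^{ks}_t+2\beta_s\gamma^s_t(-x^{ks})-2\alpha_k\gamma^k_t(-y^{sk})\Big]. \tag{6}
$$

Informally, each player challenges the other to produce a key, and the earliest unanswered challenge decides the payoff. The last two terms preserve convexity and concavity after a threshold is removed. Steps 1–3 below hold for arbitrary unit keys.

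**Step 1: Assumption 1.** Fix $y$. Each summand is a linear function of $\alpha_k$ plus

$$
\kappa\,\gamma^s_t(x^{ks})+2\beta_s\gamma^s_t(-x^{ks}),\qquad \kappa=-q\,a^s_t-\bar q\,(a^k_t+c^{ks}_t). \tag{7}
$$

Note that $|\kappa|\le2\beta_s$.

- If $t\ge s$, then (7) equals $\kappa(\xi)_++2\beta_s(-\xi)_+$ with $\xi=\langle w_s,x^{ks}\rangle$. This is convex because $\kappa+2\beta_s\ge0$.
- If $t<s$, then $a^s_t\le0$. Moreover, $a^k_t+c^{ks}_t$ is zero when $k<s$, and equals $a^k_t+a^s_t\le0$ when $s\le k$. Hence $\kappa\ge0$, and (7) is a nonnegative combination of convex functions.

Now fix $x$. Each summand is a linear function of $\beta_s$ plus

$$
\kappa'\gamma^k_t(y^{sk})-2\alpha_k\gamma^k_t(-y^{sk}),\qquad \kappa'=p\,a^k_t+\bar p\,(a^s_t-c^{ks}_t). \tag{8}
$$

Here $|\kappa'|\le2\alpha_k$, which gives concavity for $t\ge k$. For $t<k$, the number $a^s_t-c^{ks}_t$ is zero when $s\le k$, and equals $a^s_t+a^k_t\le0$ when $k<s$. Hence $\kappa'\le0$, and (8) is again concave.

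Since $\bar pq+p\bar q+\bar p\bar q\le\alpha_k\beta_s$, we have $|g_t|\le3$. Each summand is $3\beta_s$-Lipschitz in $\alpha_k$ and $2\beta_s$-Lipschitz in $x^{ks}$. So $g_t$ is $3$-Lipschitz in $x$, and by the same computation in $y$.

**Step 2: Assumption 2.** Let $g^0_t$ denote (6) with $\tau=0$. Its gates do not depend on $t$. For fixed $(x,y)$, the sequence $(g^0_t(x,y))_t$ is a constant plus a combination of the sequences $\pm a^s$, with nonnegative weights totaling at most one. It therefore lies in $\mathcal A$.

Restoring $\tau$ changes each gate by at most $\tau$. By (7) and (8), each summand changes by at most $4\tau(\alpha_k+\beta_s)$. Thus

$$
\rho(g_t,g^0_t)\le8T\tau\le\eta\delta. \tag{9}
$$

It follows that $(g_t(x,y))_t\in(1+\eta)\mathcal A$, so the sequence $f_t$ obeys $\mathcal A$.

**Step 3: the cost of missing a key.** Say that $(x,y)$ *misses* $w_t$ if $|\langle w_t,x^{kt}\rangle|<\tau$ and $|\langle w_t,y^{st}\rangle|<\tau$ for all $k,s$. Fix such a pair.

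Let $y^\star$ have $\beta=\mathbf 1_t$ and $y^{tk}=w_k$ for every $k$. In $g_t(x,y^\star)$, only the summands with $s=t$ survive. They have $q\ge1-\tau$, $\bar q\le\tau$ and $\gamma^k_t(-w_k)=0$. Their values of $\bar p$ sum to at least $1-T\tau$. Therefore

$$
g_t(x,y^\star)\ge(1-T\tau)(1-\tau)e_t^+-\tau\ge e_t^+-(T+2)\tau .
$$

Let $x^\star$ have $\alpha=\mathbf 1_t$ and $x^{ts}=w_s$ for every $s$. In $g_t(x^\star,y)$, only the summands with $k=t$ survive. They have $p\ge1-\tau$, $\bar p\le\tau$ and $\gamma^s_t(-w_s)=0$, and their values of $\bar q$ sum to at least $1-T\tau$. Hence $g_t(x^\star,y)\le-e_t^++(T+2)\tau$. The duality gap of $(x,y)$ for $g_t$ is thus at least

$$
2e_t^+-2(T+2)\tau\ \ge\ 2e_t^+-\eta. \tag{10}
$$

**Step 4: conclusion.** Apply Lemma 2 below with $B=2T$. The pair played in round $t$ misses $w_t$ with probability at least $1-\eta$. Duality gaps are nonnegative and $e_t^+\le1$, so

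$$
\mathbb E[\mathrm{gap}_t]\ge\frac{1-\eta}{1+\eta}\,(2e_t^+-\eta)_+\ge2e_t^+-5\eta\ge2e_t^+-\varepsilon. \qquad ∎
$$

**Lemma 2.** *Let the keys be independent and uniform on the unit sphere of $\mathbb R^m$. Suppose that, for $j<t$, the payoff $f_j$ depends on $w_t$ only through gates $\gamma^t_j(\pm v)$, where $v$ ranges over at most $B$ fixed blocks of $(x,y)$, each of norm at most one. For any $Q$-query algorithm, with probability at least $1-2B(Q+1)\exp(-m\tau^2/2)$, all these blocks of $(x_t,y_t)$ satisfy $|\langle w_t,v\rangle|<\tau$.*

*Proof.* Fix the algorithm's coins and all other keys. Run it until it outputs $(x_t,y_t)$, answering its queries as though every gate of $w_t$ were identically zero. This simulated run produces at most $Q+1$ relevant points, namely its queries and that output. They are independent of $w_t$.

By (1) and a union bound, with the stated probability all their designated blocks satisfy $|\langle w_t,v\rangle|<\tau$. On this event, the true and simulated payoffs coincide in a neighborhood of every query. Induction over the queries shows that the true run equals the simulated one. ∎

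## C Proof of Theorem 2

We use (6), with the same $\eta$ and $\tau$, and make two changes.

First, round every $a^s_t$ toward zero to a multiple of $\tau$. This preserves the signs and bounds used in Step 1, and moves $g_t$ by at most $\tau$. Since $9T\tau\le\eta\delta$, the final bounds $\eta\delta$ in (9) and $2e_t^+-\eta$ in (10) still hold, with $g_t^0$ defined from the unrounded sequences.

Second, use codewords as keys. Let $M$ be the least power of $4$ with $M\ge256T/\tau^6$. Take $m=M^2$ and index the coordinates of $\mathbb R^m$ by $\mathbb F_M^2$. For $u\in\{0,1\}^T$, let $P_u$ be the polynomial over $\mathbb F_M$ with coefficient vector $u$, and put

$$
w(u):=M^{-1/2}\sum_{\xi\in\mathbb F_M}\mathbf 1_{(\xi,P_u(\xi))}.
$$

This is a rational unit vector. Draw independent uniform strings $u_s$ and set $w_s=w(u_s)$.

Let $F$ be the injective one-way function. The program for $f_t$ contains the rounded sequences, the strings $u_s$ for $s\le t$, and the images $F(u_s)$ for $s>t$. It evaluates gates with $s\le t$ directly.

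To evaluate $\gamma_t^s(\pm v)$ for $s>t$, the program applies Lemma 3 below to $v$ and searches the resulting list for a string with image $F(u_s)$. If there is one, it equals $u_s$ by injectivity, and the gate can be computed. If there is none, then $|\langle w_s,v\rangle|<\tau$ and the gate is zero. So the program is exact and runs in polynomial time.

Suppose that a polynomial-time algorithm, for infinitely many $T$, fails to miss $w_t$ in some round $t$ with probability more than $\eta$. We invert $F$ using $t$ and the rounded sequences as advice. Given $F(u_t)$, sample all the other strings and write the programs for $f_1,\dots,f_{t-1}$. None of them requires $u_t$. Run the algorithm, and apply Lemma 3 to every block of its output in round $t$.

With probability more than $\eta$, one of the lists contains $u_t$, which we recognize by its image. Since $\eta$ is inverse polynomial, this contradicts one-wayness. Thus, for large $T$, each key is missed with probability at least $1-\eta$, and the calculation in Step 4 gives (3). ∎

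**Lemma 3.** *Given a rational $v$ with $\|v\|_2\le1$, one can compute in polynomial time a list containing every $u$ with $|\langle w(u),v\rangle|\ge\tau$.*

*Proof.* Let $S\subset\mathbb F_M^2$ be the set of coordinates where $v$ has absolute value at least $\tau/(2\sqrt M)$. Then $|S|\le4M/\tau^2$. If the graph of $P_u$ meets $S$ in $A$ points, Cauchy–Schwarz gives

$$
|\langle w(u),v\rangle|\le\tau/2+\sqrt{A/M}.
$$

Every string that we must list therefore has $A\ge\tau^2M/4\ge2\sqrt{T|S|}$.

Given a set $S$ of points in $\mathbb F_M^2$, the algorithm of [11] lists all polynomials of degree at most $T$ that pass through more than $\sqrt{T|S|}$ of them, in time polynomial in $|S|$, $T$ and $M$. Applying it proves the lemma. ∎

## D Proofs of Theorems 3 and 4

**Theorem 3.** The average $h_t$ satisfies Assumption 1, and a subgradient of $h_t$ costs at most $T$ queries. By John's theorem, each norm is within a factor $\sqrt n$ of a Euclidean one. Averaged projected subgradient descent-ascent therefore finds an $\varepsilon$-saddle point in $\mathrm{poly}(n,1/\varepsilon)$ steps. Replacing $h_t$ by $f_t$ changes a duality gap by at most $2\rho(f_t,h_t)\le2e_t^+$. ∎

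**Theorem 4, upper bound.** Let $h_t$ come from a filter attaining $e_t$. It is continuous, so it has a value $\upsilon$ and optimal mixed strategies $\mu$ on $X$ and $\nu$ on $Y$ [9]. Play their means $(x_t,y_t)$. For every $y$, convexity of $f_t$ gives

$$
f_t(x_t,y)\le\int f_t(x,y)\,d\mu(x)\le \upsilon+e_t .
$$

Likewise $f_t(x,y_t)\ge\upsilon-e_t$ for every $x$. Hence $\mathrm{gap}_t\le2e_t$.

**Theorem 4, lower bound.** Take $f_t=g_t$ from (6), with $\tau=0$ and with $b^s$ in place of $a^s$. Require the blocks to be nonnegative, and measure them in $\ell_1$ instead of $\ell_2$. Let the keys be independent uniformly random standard basis vectors of $\mathbb R^m$, where $m\ge2/\varepsilon$.

The last two terms of (6) now vanish, and the game is bilinear. Both assumptions hold as in Steps 1 and 2. Since $b^s_t=0$ for $t<s$, we have $\kappa=0$ for $t<s$ in (7), and $\kappa'=0$ for $t<k$ in (8). So no payoff before round $t$ depends on $w_t$, and $(x_t,y_t)$ is independent of $w_t$.

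Write $(x,y)$ for the played pair. The deviations in Step 3 give

$$
\mathrm{gap}_t\ge e_t\Big(2-\sum_k\langle w_t,x^{kt}\rangle-\sum_s\langle w_t,y^{st}\rangle\Big).
$$

Each sum has expectation at most $1/m$, so $\mathbb E[\mathrm{gap}_t]\ge2e_t-\varepsilon$. ∎

## E Proof of Theorem 5

Throughout, the first round contributes at most $8$ to the duality gap.

**Part 1.** Define a filter by

$$
1-\sum_j\lambda_jz^j=(1-z)\prod_{l=1}^d\big(1-2\cos(2\pi\vartheta_l)z+z^2\big).
$$

Then $\hat\lambda=1$ on $E$, and $1+\|\lambda\|_1\le2\cdot4^d$. By (2), $e_t\le2\cdot4^d/T$ for $t\ge2d+2$. Apply Theorem 4.

**Part 2, lower bound.** Let $\mu$ be uniform on the $d$ frequencies $2\pi\vartheta_l$. From (4) and the inequality $1-\cos2\pi u\ge8\,\mathrm{dist}(u,\mathbb Z)^2$,

$$
\int(1-\cos j\omega)\,d\mu\ \ge\ \frac{8c_0^2}{d}\,j^{-2/d}. \tag{11}
$$

For a nonnegative filter in round $t$, this implies

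$$
\max_E|1-\hat\lambda|\ \ge\ \int\mathrm{Re}(1-\hat\lambda)\,d\mu\ \ge\ \frac{8c_0^2}{d}\,t^{-2/d}.
$$

Hence $e_t^+\ge(2c_0^2/d)\,t^{-2/d}+2/T$. Theorem 1 with $\varepsilon=1/T$ and $Q=2^T$ gives the lower bound.

For Euclidean norms, apply Lemma 4 below with $r=(8c_0^2/d)\,T^{-2/d}$ and $Q=2^T$. This gives $\Omega(T^{1-2/d})$, which is the claimed order for $d\ge3$.

**Part 2, upper bound.** We average lags whose first-order phase errors cancel. Put $K=(d+1)c_0^{-d}$ and $N=(t-1)/(3K)$. Only $O(1)$ rounds have $N<1$, so assume $N\ge1$. Consider the lattice

$$
\Lambda=\big\{\big(j/N,\ N^{1/d}(j\vartheta-z)\big):\ j\in\mathbb Z,\ z\in\mathbb Z^d\big\}\subset\mathbb R^{d+1}.
$$

It has determinant one. Every nonzero vector has sup-norm at least $c_0$: this follows from (4) if $0<|j|<N$, and is immediate otherwise.

By Minkowski's second theorem [7], the product of the successive minima in the sup-norm is at most one. So $\Lambda$ contains $d+1$ independent vectors of norm at most $c_0^{-d}$. Every point of $\mathbb R^{d+1}$ is therefore within distance $K$ of $\Lambda$.

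For each $\sigma\in\{\pm1\}^d$, take a lattice point within distance $K$ of $(2K,2K\sigma)$. It provides a lag $j_\sigma\in[KN,3KN]\subset[1,t-1]$ and a vector $\zeta_\sigma\equiv j_\sigma\vartheta\pmod{\mathbb Z^d}$. This vector has sign pattern $\sigma$ and satisfies $\|\zeta_\sigma\|_\infty\le3KN^{-1/d}$.

The vectors $\zeta_\sigma$ meet every open orthant, so no linear functional is positive on all of them. Thus some convex combination of them is zero. Give the lags $j_\sigma$ these same weights. From $|\mathrm e^{\mathrm iu}-1-\mathrm iu|\le u^2/2$ we obtain

$$
\max_E|1-\hat\lambda|\le18\pi^2K^2N^{-2/d}.
$$

So $e_t^+=O(t^{-2/d}+1/T)$. Apply Theorem 3 with $\varepsilon=1/T$.

**Part 3.** Divide the rounds into epochs $[L,2L)$, with $L=2,4,8,\dots$. In each epoch, take as experts all nonnegative filters supported on at most $2^d$ lags below $L$, with weights that are multiples of $1/T$. There are $J=T^{O(1)}$ of them.

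Round the filter constructed in Part 2 for round $L$. By (2), the resulting expert has error $O(L^{-2/d}+1/T)$ throughout the epoch.

Each expert proposes a $(1/T)$-saddle point of its average. Its loss is the duality gap of that point for $f_t$. This lies in $[0,8]$ and can be evaluated afterwards within $1/T$ by polynomially many queries. The gap is convex in the played pair, so playing the weighted mean of the proposals costs at most their weighted loss.

For losses in $[0,1]$, Hedge with multiplier $1/2$ incurs at most twice the best expert's loss plus $2\ln J$ [8]. After rescaling, each epoch costs $O(L^{1-2/d}+\log T)$. Summing over epochs proves the claim. ∎

**Lemma 4.** *Let $\mu$ be a probability measure on $E$. Suppose that $\int(1-\cos j\omega)\,d\mu\ge r\ge0$ for $1\le j<T$. For every $Q$, there is a distribution over instances with Euclidean norms and dimension $O(T\delta^{-2}\log(2Q))$, satisfying Assumption 1 and obeying $\mathcal A(E,\delta)$, on which every $Q$-query algorithm has $\mathbb E[\mathrm{gap}_t]\ge r/8$ for all $t$.*

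*Proof.* Here $s$ ranges over $\{1,\dots,T\}$. The matrix with entries $\int\cos((t-s)\omega)\,d\mu$ is positive semidefinite with unit diagonal. It is therefore the Gram matrix of unit vectors $\theta_1,\dots,\theta_T\in\mathbb R^T$. Put $D_{st}=1-\langle\theta_s,\theta_t\rangle$. Then $D_{tt}=0$, and $r\le D_{st}\le2$ for $s\ne t$.

Let $X$ consist of the pairs $(\alpha,v)$, where $\alpha$ is a probability vector and $v=\sum_s\alpha_s\theta_s$. Let $Y$ be the Euclidean unit ball of $(\mathbb R^m)^T$, with blocks $y^s$. Use the gates (5) with independent uniform keys, $\tau=\delta$, and $m=\lceil2\delta^{-2}\ln(6(Q+1))\rceil$. Set $f_t=g_t/4$, where

$$
g_t(x,y)=1-\langle v,\theta_t\rangle+\sum_s\alpha_s\Big[(r-D_{st})\,\gamma^s_t(y^s)-2\gamma^s_t(-y^s)\Big].
$$

This function is affine in $(\alpha,v)$, with gradient norm at most $\sqrt5$. It is concave in $y$, because $r-D_{st}\le0$ for $t<s$ and $r-D_{st}\le2$ always. It is also $2$-Lipschitz in $y$ and bounded by $4$. The diameter of $X$ is at most $\sqrt6$, so Assumption 1 holds.

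If $\tau$ is replaced by zero, then $g_t(x,y)$ equals a term independent of $t$ minus

$$
\sum_s\alpha_s\big(1-(\langle w_s,y^s\rangle)_+\big)\int\cos((t-s)\omega)\,d\mu .
$$

This has the form in Example 1, with a measure of total variation at most one. Restoring $\tau$ changes $g_t$ by at most $4\delta$. Hence the sequence $f_t$ obeys $\mathcal A(E,\delta)$.

Let $y^\star$ have block $t$ equal to $w_t$ and all other blocks zero. For every $x$,

$$
g_t(x,y^\star)=\sum_{s\ne t}\alpha_sD_{st}+\alpha_tr\ge r.
$$

By Lemma 2 with $B=1$, with probability at least $2/3$ the played $y$ satisfies $|\langle w_t,y^t\rangle|<\delta$. In that case $g_t((\mathbf 1_t,\theta_t),y)\le r\delta\le r/4$, and so $\mathrm{gap}_t\ge3r/16$. Taking expectations gives $r/8$. ∎

## F Proof of Theorem 6

**Part 1.** We claim that the constant function $1$ lies in the closed convex hull of $\{\mathrm e^{-\mathrm ij\omega}:j\ge1\}$ in $C(E)$. Otherwise, the Hahn–Banach and Riesz theorems give $c>0$ and a complex measure $\mu$ on $E$, of total variation one, with

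$$
\mathrm{Re}\int(1-\mathrm e^{-\mathrm ij\omega})\,d\mu\ge c\qquad\text{for all }j\ge1.
$$

The probability measure $|\mu|$ would then violate the weak Dirichlet property.

Hence, for every $\eta>0$, some fixed nonnegative filter has $\max_E|1-\hat\lambda|\le\eta$. By (2), $e_t^+\le\eta/4+2/T$ once $t$ exceeds the length of that filter. Thus $\sum_te_t^+=o(T)$, and Theorem 3 with $\varepsilon=1/T$ applies.

**Part 2.** There are $c>0$ and a probability measure $\mu$ on $E$ with $\int|1-\mathrm e^{\mathrm ij\omega}|\,d\mu\ge c$ for all $j\ge1$. Therefore

$$
\int(1-\cos j\omega)\,d\mu=\frac12\int|1-\mathrm e^{\mathrm ij\omega}|^2\,d\mu\ge\frac{c^2}2 .
$$

Lemma 4 with $Q=2^T$ gives $\mathbb E[\text{D-Gap}_T]\ge c^2T/16$, in dimension polynomial in $T$.

**Part 3.** The compact set $\Gamma=\{\mathrm e^{-\mathrm i\omega}:\omega\in E\}$ is a proper subset of the unit circle, so its complement in $\mathbb C$ is connected. By Runge's theorem, some polynomial $P$ satisfies $|1/z-P(z)|\le1/2$ on $\Gamma$. Since $\Gamma$ is invariant under conjugation, we may take the coefficients of $P$ to be real.

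Put $R(z)=1-zP(z)$, so that $|R|\le1/2$ on $\Gamma$. Let $B\ge1$ be the sum of the absolute values of its coefficients. For an integer $k\ge0$, the identity

$$
1-\sum_j\lambda_jz^j=(1-z)R(z)^k
$$

defines a filter that is available from round $2+k\deg R$ onward. By (2), its error is at most $2^{-k}+2T^{-b}B^k$.

In round $t$, take $k=\min\{\lfloor(t-2)/\deg R\rfloor,\lfloor\log_2T\rfloor\}$. If $b\ge1+\log_2B$, then

$$
e_t\le2^{-\lfloor(t-2)/\deg R\rfloor}+4/T .
$$

These bounds sum to $O(1)$, and Theorem 4 completes the proof. ∎
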